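\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Kc}{K_{\mathrm c}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp two-sided bounds on the variance\\ removed by data centering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some kernel methods diagonalize the Gram matrix of centered data, and others that of the raw data. The two spectra interlace, and majorization gives bounds on the sum of the $t$ largest centered eigenvalues. These bounds can misjudge the effect of centering by an arbitrarily large factor.

This paper gives bounds whose accuracy is guaranteed on every dataset. From the non-centered eigenpairs we build explicit rational quantities $\Phi_1\le\Phi_2\le\cdots$. We prove that centering lowers the sum of the $t$ largest eigenvalues by at least $\Phi_k$ and at most $(1+\theta/k)\Phi_k$, for an explicit $\theta\le1$. No spectral gap is assumed, and the factor is attained for every $k$ and every $0<\theta<1$. The centered sum itself is determined within a factor $1+1/(kt)$. The results extend to multidimensional scaling and, for $k=1$, to group centering and to the removal of any number of covariates.
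\end{abstract}

\section{Introduction}

Whether to subtract the mean is one of the first decisions in a spectral method. Principal component analysis (PCA) and its kernel version \cite{KPCA} subtract it, and work with the centered Gram matrix $\Kc$. Entropy component analysis \cite{KECA} keeps it, and works with the non-centered Gram matrix $K$. To compare the two approaches, one needs to know how far the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K$ are from the eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $\Kc$.

Honeine \cite{Honeine} studied this question. He showed that $\lambda_{i+1}\le\nu_i\le\lambda_i$, and used the Schur--Horn theorem to bound $\nu_1+\dots+\nu_t$ from below in terms of the eigenpairs of $K$ \cite[Theorems 3, 8 and 12]{Honeine}. These results give estimates of the \emph{centering loss}
\begin{equation*}
D_t=\sum_{i=1}^t(\lambda_i-\nu_i),
\end{equation*}
which is the total slack in the first $t$ inequalities $\nu_i\le\lambda_i$. They do not determine its order of magnitude.

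In this paper, we enclose $D_t$ to any prescribed relative accuracy, using the same spectral information. Theorem~\ref{th:main} gives explicit quantities $\Phi_k$ and $\theta\in[0,1]$ such that, for every Gram matrix and every $k\ge1$,
\begin{equation}\label{eq:intro}
\Phi_k\;\le\;D_t\;\le\;\Phi_k+\frac1k\min\bigl\{\theta\,\Phi_k,\ (1-\theta)\lambda_{t+1}\bigr\}.
\end{equation}
The factor $1+\theta/k$ cannot be lowered. The number $\theta$ is small when the constant vector is close to the leading eigenspace of $K$, as happens for data with a large mean. We complete \eqref{eq:intro} with two companion bounds, so that the final enclosure of $D_t$ is never wider than those of \cite{Honeine} and \cite{SY}.

\subsection*{Related work}

Cadima and Jolliffe \cite{CJ} compared centered and non-centered PCA through the second-moment matrices. Kim and You \cite{KY} compared partial sums of the two spectra when the first singular vector points along the mean. In matrix analysis, the $\nu_i$ are known to be the roots of a secular equation \cite{Golub}, which can be solved numerically at high speed \cite{BNS}. Our concern is explicit inequalities, and we do not propose a faster solver. Explicit bounds for single eigenvalues under a rank-one update, in terms of spectral gaps, appear in \cite{IN}. For sums of eigenvalues of a compression to a hyperplane, the most recent bounds that we know are those of Sendov and Yuan \cite{SY}. They too can be off by an unbounded factor (Section~\ref{sec:examples}).

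The closest result comes from quantum hypothesis testing. Following Nussbaum and Szko{\l}a \cite{NS}, Cheng and Liu \cite[Theorem 4.2]{CL} proved that a trace harmonic mean determines $\tr A-\tr(A-B)_+$ within a factor $2$, for positive semidefinite $A$ and $B$. They do not discuss centering, but a limiting case of their theorem gives $\Phi_1\le D_t\le2\Phi_1$, as we explain in Section~\ref{sec:groups}. That factor-two statement should therefore be credited to them. The present paper replaces $2$ by $1+\theta/k$.

Two of our tools are also borrowed. We use a Wiener--Hopf factorization with interlacing zeros and poles, of a kind familiar in probability \cite{Rogers}. It leads to equations of the form studied by Lu in transport theory \cite{Lu}, and $\Phi_k$ comes from the nonlinear Gauss--Seidel iteration of Bai, Gao and Lu \cite{BGL} for such equations. The monotone convergence of this iteration and its asymptotic rates are known \cite{BGL,GL}. To our knowledge, the sharp bound on the error after $k$ steps, uniform in the dimension and the spectrum, is new.

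\subsection*{Notation}

There are $n$ samples, $\one$ is the vector of ones, and $u=\one/\sqrt n$. We write $x_+=\max(x,0)$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\preceq$ for the positive semidefinite order.

\section{The two Gram matrices}

This section sets up both eigenproblems and recalls the bounds to be improved.

\subsection{Non-centered data}

Let $K$ be a real symmetric $n$-by-$n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\alpha_1,\dots,\alpha_n$. We call it a Gram matrix when $K\succeq0$, and we assume this only where stated. The weights
\begin{equation*}
p_i=(\alpha_i^\top u)^2
\end{equation*}
sum to one. Any spectrum can occur together with any such weights, since some orthonormal basis gives $u$ the coordinates $\sqrt{p_i}$. For data with mean $\mu$, we have $n\|\mu\|^2=u^\top Ku=\sum_ip_i\lambda_i$.

\subsection{Centered data}

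The centered matrix is $\Kc=(I-uu^\top)K(I-uu^\top)$. It annihilates $u$. Let $\nu_1\ge\dots\ge\nu_{n-1}$ be its eigenvalues on $u^\perp$; for a Gram matrix, these are its $n-1$ largest eigenvalues. Cramer's rule, in an orthonormal basis that begins with $u$, gives the classical identity \cite{Golub}
\begin{equation}\label{eq:secular}
F(x):=u^\top(xI-K)^{-1}u=\sum_{i=1}^n\frac{p_i}{x-\lambda_i}
=\frac{\prod_{i=1}^{n-1}(x-\nu_i)}{\prod_{i=1}^n(x-\lambda_i)}.
\end{equation}
For a real threshold $\tau$, define
\begin{equation}\label{eq:D}
D(\tau)=\sum_i(\lambda_i-\tau)_+-\sum_i(\nu_i-\tau)_+ .
\end{equation}
By Cauchy interlacing \cite{HJ}, $\nu_t\ge\lambda_{t+1}\ge\nu_{i}$ for $i>t$. Hence $D_t=D(\lambda_{t+1})$ for $1\le t\le n-1$.

\subsection{Known bounds}

In this notation, Theorems 8 and 12 of \cite{Honeine} state that, for a Gram matrix and any set $\mathcal L$ of $t$ indices,
\begin{equation}\label{eq:Honeine}
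\sum_{i=1}^t\nu_i\ge\sum_{i\in\mathcal L}\bigl(\lambda_i+(n\|\mu\|^2-2\lambda_i)p_i\bigr),
\qquad
\sum_{i=1}^t\nu_i\ge\sum_{i\in\mathcal L}\lambda_i(1-p_i).
\end{equation}
Sendov and Yuan \cite[Theorem 3.2]{SY} treat any block of consecutive eigenvalues. For the first $t$ eigenvalues, their result reads
\begin{equation}\label{eq:SY}
\sum_{i=1}^tp_i(\lambda_i-\lambda_{t+1})\;\le\;D_t\;\le\;
\frac{\sum_{i=1}^tp_i(\lambda_i-\lambda_{t+1})}{p_1+\dots+p_{t+1}},
\end{equation}
provided that the denominator is not zero.

\section{Main results}

We first express $D(\tau)$ through the solution of a quadratic system. We then bound the error made by iterating this system, and compare the outcome with \eqref{eq:Honeine} and \eqref{eq:SY}.

Fix $\tau$. Put $a_i=\lambda_i-\tau$ and $b_j=\tau-\lambda_j$, and let
\begin{gather*}
\mathcal I=\{i:\lambda_i>\tau,\ p_i>0\},\qquad
\mathcal J=\{j:\lambda_j<\tau,\ p_j>0\},\\
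P=\sum_{i\in\mathcal I}p_i,\qquad Q=\sum_{j\in\mathcal J}p_j,\qquad p_0=1-P-Q.
\end{gather*}
Thus $p_0$ is the weight located at $\tau$. In this section, unmarked sums over $i$ and $j$ run over $\mathcal I$ and $\mathcal J$, respectively.

\subsubsection*{Background on Chebyshev's sum inequality}
If the weights $\omega_l$ are positive and $(f_l-f_m)(g_l-g_m)\le0$ for all $l,m$, then
\begin{equation}\label{eq:cheb}
\Bigl(\sum_l\omega_l\Bigr)\Bigl(\sum_l\omega_lf_lg_l\Bigr)\le
\Bigl(\sum_l\omega_lf_l\Bigr)\Bigl(\sum_l\omega_lg_l\Bigr).
\end{equation}
This follows by summing the hypothesis against $\omega_l\omega_m$.

\subsection{An exact expression for the loss}

\begin{lemma}\label{th:factor}
If $PQ=0$, then $D(\tau)=\sum_ip_ia_i$. If $PQ>0$, there are positive numbers $w_i$ $(i\in\mathcal I)$ and $v_j$ $(j\in\mathcal J)$ such that $D(\tau)=\sum_iw_i$, and such that the functions
\begin{equation*}
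S(a)=1-\sum_j\frac{v_j}{a+b_j},\qquad T(b)=1-\sum_i\frac{w_i}{a_i+b}
\end{equation*}
satisfy
\begin{gather}
w_iS(a_i)=p_ia_i,\qquad v_jT(b_j)=p_jb_j,\label{eq:system}\\
S(0)\ge0,\qquad T(0)\ge0,\qquad S(0)T(0)=p_0.\label{eq:zero}
\end{gather}
\end{lemma}

\begin{proof}
Shift the spectrum so that $\tau=0$. A factor common to the numerator and the denominator of \eqref{eq:secular} corresponds to two terms that cancel in \eqref{eq:D}. We may therefore discard the eigenvalues of weight zero and merge equal eigenvalues, adding their weights. At the end, the number $w$ or $v$ of a merged eigenvalue is divided among its copies in proportion to their weights. After this reduction, $F$ decreases from $+\infty$ to $-\infty$ between consecutive poles, so that $\lambda_1>\nu_1>\lambda_2>\dots>\nu_{n-1}>\lambda_n$.

If $P=0$, none of these numbers is positive, and $D(0)=0$. If $Q=0$, none is negative, and $D(0)=\sum_l\lambda_l-\sum_l\nu_l=\sum_lp_l\lambda_l$, by expanding \eqref{eq:secular} at infinity.

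Now let $PQ>0$, and let $s$ be the index with $\lambda_s>0\ge\lambda_{s+1}$. Define
\begin{equation*}
F_+(x)=\prod_{l=1}^s\frac{x-\max(\nu_l,0)}{x-\lambda_l},\qquad
F_-(x)=\prod_{l=s+1}^n\frac{x-\min(\nu_{l-1},0)}{x-\lambda_l}.
\end{equation*}
We have $\nu_l>0$ for $l<s$ and $\nu_l<0$ for $l>s$. The two numerators involving $\nu_s$ multiply to $x(x-\nu_s)$. Hence
\begin{equation}\label{eq:WH}
xF(x)=F_+(x)F_-(x).
\end{equation}
If $\lambda_{s+1}=0$, then $\nu_s>0$, and the first factor of $F_-$ equals $1$; we omit it.

Both products tend to $1$ at infinity, so their partial fraction expansions have the form $F_+(x)=T(-x)$ and $F_-(x)=S(x)$. This defines $w_i$ and $v_j$. Within each product, the closed intervals joining the zero of a factor to its pole are disjoint. Each factor is therefore positive at the poles of the others. The zero lies to the left of the pole in $F_+$ and to its right in $F_-$, which gives $w_i>0$ and $v_j>0$.

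The coefficient of $1/x$ in the expansion of $F_+$ at infinity is $\sum_iw_i=\sum_{l\le s}(\lambda_l-\max(\nu_l,0))=D(0)$. The residues of \eqref{eq:WH} at $a_i$ and $-b_j$ give \eqref{eq:system}. Finally, every factor is non-negative at $x=0$, and $xF(x)\to p_0$ as $x\to0$. This gives \eqref{eq:zero}.
\end{proof}

The next lemma is the reason why no spectral gap enters our bounds.

\begin{lemma}\label{th:contract}
Let $PQ>0$, and set $\rho=\sum_iw_i/a_i$ and $\sigma=\sum_jv_j/b_j$. Then $\rho,\sigma\in(0,1]$ and $\rho\sigma\le(1-\sqrt{p_0})^2$. For $i\in\mathcal I$ and $j\in\mathcal J$, respectively,
\begin{equation}\label{eq:contract}
\sum_j\frac{v_j}{b_j}\,\frac{w_i}{a_i+b_j}\le\sigma p_i,\qquad
\sum_i\frac{w_i}{a_i}\,\frac{v_j}{a_i+b_j}\le\rho p_j.
\end{equation}
Moreover, $w_i/p_i$ is an increasing function of $a_i$, and $v_j/p_j$ is an increasing function of $b_j$.
\end{lemma}

\begin{proof}
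We have $\rho=1-T(0)$ and $\sigma=1-S(0)$. By \eqref{eq:zero}, both are at most $1$, and $\rho\sigma=1-S(0)-T(0)+p_0\le1-2\sqrt{p_0}+p_0$. For $a>0$, the definition of $S$ can be rewritten as
\begin{equation}\label{eq:Sa}
\frac{S(a)}a=\frac{1-\sigma}a+\sum_j\frac{v_j}{b_j}\,\frac1{a+b_j}.
\end{equation}
Since $S(a)\le1$, the last sum equals $(S(a)-1+\sigma)/a\le\sigma S(a)/a$. By \eqref{eq:system}, $S(a_i)/a_i=p_i/w_i$, which proves the first inequality in \eqref{eq:contract}. The right-hand side of \eqref{eq:Sa} decreases with $a$, so $w_i/p_i$ increases with $a_i$. The other two claims follow by exchanging $(a,w,S)$ with $(b,v,T)$.
\end{proof}

\subsection{Two-sided bounds on the eigenvalues of $\Kc$}

Starting from $w_i^{(0)}=0$, define for $k\ge1$
\begin{equation}\label{eq:iter}
v_j^{(k)}=\frac{p_jb_j}{1-\sum_i\dfrac{w_i^{(k-1)}}{a_i+b_j}},\qquad
w_i^{(k)}=\frac{p_ia_i}{1-\sum_j\dfrac{v_j^{(k)}}{a_i+b_j}},\qquad
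\Phi_k(\tau)=\sum_iw_i^{(k)}.
\end{equation}
These quantities depend only on $\tau$ and on the pairs $(\lambda_l,p_l)$, which are also the input of \eqref{eq:Honeine}. The first one is
\begin{equation}\label{eq:Phi1}
\Phi_1(\tau)=\sum_ip_i\Biggl(\sum_{l=1}^n\frac{p_l}{\lambda_i-\min(\lambda_l,\tau)}\Biggr)^{-1}.
\end{equation}

\begin{theorem}\label{th:main}
Let $K$ be any real symmetric matrix, $\tau$ a real number and $k\ge1$. The denominators in \eqref{eq:iter} are positive, and $\Phi_k(\tau)$ is non-decreasing in $k$. If $PQ=0$, then $D(\tau)=\Phi_k(\tau)$. Otherwise, set
\begin{equation*}
\theta=\frac Q{P+Q},\qquad \gamma=(1-\sqrt{p_0})^2,\qquad N_k=\sum_{l=0}^{k-1}\gamma^{-l}\ \ge\ k.
\end{equation*}
Then
\begin{equation}\label{eq:main}
0\;\le\;D(\tau)-\Phi_k(\tau)\;\le\;\frac1{N_k}
\min\bigl\{\theta\,\Phi_k(\tau),\ (1-\theta)(\tau-\lambda_n)\bigr\}.
\end{equation}
In particular, $\Phi_k(\tau)\le D(\tau)\le(1+\theta/k)\Phi_k(\tau)$. For every $\theta\in(0,1)$, there is a $3$-by-$3$ Gram matrix for which the last inequality is an equality at $\tau=\lambda_2$, for all $k$.
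\end{theorem}

\begin{proof}
If $PQ=0$, all the sums in the denominators of \eqref{eq:iter} are empty, and the claim follows from Lemma~\ref{th:factor}. Assume that $PQ>0$.

\emph{Step 1: the relative errors.} By \eqref{eq:system}, $(w,v)$ is a fixed point of \eqref{eq:iter}, with positive denominators $T(b_j)$ and $S(a_i)$. Both updates are strictly increasing in each argument while the denominators are positive. By induction, all denominators are positive and
\begin{equation*}
0<v_j^{(k)}<v_j,\qquad 0<w_i^{(k)}<w_i,\qquad w_i^{(k-1)}\le w_i^{(k)}.
\end{equation*}
This proves the monotonicity of $\Phi_k$ and the left-hand inequality in \eqref{eq:main}. Put
\begin{equation*}
\eps_i^{(k)}=1-w_i^{(k)}/w_i,\qquad \eta_j^{(k)}=1-v_j^{(k)}/v_j.
\end{equation*}
These numbers lie in $(0,1)$ for $k\ge1$, and $\eps_i^{(0)}=1$. Comparing \eqref{eq:iter} with \eqref{eq:system}, we obtain
\begin{equation}\label{eq:errors}
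\frac{\eta_j^{(k)}}{1-\eta_j^{(k)}}=\frac1{T(b_j)}\sum_i\frac{w_i\eps_i^{(k-1)}}{a_i+b_j},\qquad
\frac{\eps_i^{(k)}}{1-\eps_i^{(k)}}=\frac1{S(a_i)}\sum_j\frac{v_j\eta_j^{(k)}}{a_i+b_j}.
\end{equation}

\emph{Step 2: averaging with the weights $p$.} Let $e_k=\sum_ip_i\eps_i^{(k)}$ and $h_k=\sum_jp_j\eta_j^{(k)}$, so that $e_0=P$. Multiply the first identity in \eqref{eq:errors} by $p_j$ and sum over $j$. Since $p_j/T(b_j)=v_j/b_j$, inequality \eqref{eq:contract} gives
\begin{equation*}
\sum_jp_j\frac{\eta_j^{(k)}}{1-\eta_j^{(k)}}\le\sigma e_{k-1}.
\end{equation*}
The function $x/(1-x)$ is convex on $(0,1)$. By Jensen's inequality with weights $p_j/Q$, the left-hand side is at least $(1/h_k-1/Q)^{-1}$. The second identity is treated in the same way. Therefore
\begin{equation*}
\frac1{h_k}\ge\frac1Q+\frac1{\sigma e_{k-1}},\qquad
\frac1{e_k}\ge\frac1P+\frac1{\rho h_k}.
\end{equation*}
Let $\kappa=1/P+1/Q$. Since $\rho,\sigma\le1$ and $\rho\sigma\le\gamma$, we get $1/h_1\ge\kappa$ and $1/h_{k+1}\ge\kappa+1/(\gamma h_k)$. Thus $1/h_k\ge\kappa N_k$ and $1/e_k\ge1/P+\kappa N_k$. Using $\kappa P=1/\theta$ and $\kappa Q=1/(1-\theta)$, we conclude that
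\begin{equation}\label{eq:avg}
\frac{e_k}P\le\frac\theta{\theta+N_k},\qquad \frac{h_k}Q\le\frac{1-\theta}{N_k}.
\end{equation}

\emph{Step 3: changing the weights.} The function $S$ is increasing, so \eqref{eq:errors} shows that $\eps_i^{(k)}$ is a decreasing function of $a_i$. By Lemma~\ref{th:contract}, $w_i/p_i$ is an increasing one. Inequality \eqref{eq:cheb} with weights $p_i$ gives
\begin{equation*}
D(\tau)-\Phi_k(\tau)=\sum_ip_i\,\frac{w_i}{p_i}\,\eps_i^{(k)}
\le D(\tau)\,\frac{e_k}P\le\frac{\theta\,D(\tau)}{\theta+N_k}.
\end{equation*}
This rearranges to $D(\tau)-\Phi_k(\tau)\le\theta\,\Phi_k(\tau)/N_k$.

The same argument applies to $v$. Together with $\sum_jv_j\le\sigma\max_jb_j\le\tau-\lambda_n$, it gives
\begin{equation}\label{eq:verr}
\sum_j\bigl(v_j-v_j^{(k)}\bigr)\le\frac{h_k}Q\sum_jv_j\le\frac{(1-\theta)(\tau-\lambda_n)}{N_k}.
\end{equation}
Clearing the denominators in \eqref{eq:iter} and summing, we find
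\begin{equation*}
\sum_iw_i^{(k)}-\sum_jv_j^{(k)}=\sum_ip_ia_i-\sum_jp_jb_j
+\sum_{i,j}\frac{\bigl(w_i^{(k)}-w_i^{(k-1)}\bigr)v_j^{(k)}}{a_i+b_j}.
\end{equation*}
The last sum is non-negative. For the fixed point $(w,v)$, the same identity holds without it. Hence $D(\tau)-\Phi_k(\tau)\le\sum_j(v_j-v_j^{(k)})$, and \eqref{eq:verr} completes the proof of \eqref{eq:main}.

\emph{Step 4: equality.} Take the eigenvalues $(1,\theta,0)$, the weights $(1-\theta,0,\theta)$, and $\tau=\theta$. By \eqref{eq:secular}, $\nu_1=\nu_2=\theta$, so $D(\tau)=1-\theta$. The recursion becomes $v^{(k)}=\theta^2/(1-w^{(k-1)})$ and $w^{(k)}=(1-\theta)^2/(1-v^{(k)})$. By induction,
\begin{equation*}
v^{(k)}=\frac{\theta(k-1+\theta)}k,\qquad w^{(k)}=\frac{(1-\theta)k}{k+\theta}.
\end{equation*}
Thus $D(\tau)=(1+\theta/k)\Phi_k(\tau)$ for all $k$.
\end{proof}

At $\tau=\lambda_{t+1}$ we have $p_0\ge p_{t+1}$. The error in \eqref{eq:main} then decays geometrically whenever $\alpha_{t+1}^\top\one\neq0$, at a rate that does not depend on the eigenvalues. The following corollary states the theorem in terms of the centered spectrum.

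\begin{corollary}\label{th:sums}
Let $K$ be a Gram matrix, $k\ge1$ and $1\le t\le n-1$. Put $\hat s_t=\sum_{i=1}^t\lambda_i-\Phi_k(\lambda_{t+1})$ and $\hat s_0=0$. Then
\begin{equation*}
\hat s_t-\frac1k\min\bigl\{\Phi_k(\lambda_{t+1}),\lambda_{t+1}\bigr\}
\;\le\;\sum_{i=1}^t\nu_i\;\le\;\hat s_t\;\le\;\Bigl(1+\frac1{kt}\Bigr)\sum_{i=1}^t\nu_i,
\end{equation*}
and each eigenvalue satisfies
\begin{equation*}
-\frac{\lambda_{t+1}}k\;\le\;\nu_t-(\hat s_t-\hat s_{t-1})\;\le\;\frac{\lambda_t}k.
\end{equation*}
\end{corollary}

\begin{proof}
The first two inequalities follow from Theorem~\ref{th:main} with $\tau=\lambda_{t+1}$ and $\lambda_n\ge0$. The third follows from the first, because $\nu_1+\dots+\nu_t\ge t\lambda_{t+1}$. For the last claim, subtract the estimates for $t$ and $t-1$.
\end{proof}

Since Theorem~\ref{th:main} holds at every threshold, it can be integrated. Let $f(x)=\int(x-\tau)_+\,d\omega(\tau)$ for a positive, locally finite measure $\omega$ on $[0,\infty)$; the powers $x^m$ with $m\ge1$ are examples. For a Gram matrix, $\tr f(K)-\tr f(\Kc)=\int D\,d\omega$ lies between $\int\Phi_k\,d\omega$ and $(1+1/k)\int\Phi_k\,d\omega$.

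\subsection{Connections to the bounds of Honeine and of Sendov and Yuan}

For a particular matrix and a small $k$, an earlier upper bound on $D_t$ may be smaller than the one in \eqref{eq:main}. The next two results cover these cases. The first improves both sides of \eqref{eq:SY} for every $k$.

\begin{theorem}\label{th:SY}
Let $\tau=\lambda_{t+1}$, $PQ>0$ and $k\ge1$. Put $\mathcal I_0=\{i:\lambda_i\ge\tau,\ p_i>0\}$ and $S_k(a)=1-\sum_jv_j^{(k)}/(a+b_j)$. Then
\begin{equation*}
\sum_ip_ia_i\;\le\;\Phi_k(\tau)\;\le\;D_t\;\le\;
\frac{\Phi_k(\tau)}{\sum_{i\in\mathcal I_0}p_i/S_k(a_i)}\;\le\;
\frac{\sum_ip_ia_i}{p_1+\dots+p_{t+1}}.
\end{equation*}
\end{theorem}

\begin{proof}
For $i\in\mathcal I_0$, we have $0<S(a_i)\le S_k(a_i)\le1$; when $a_i=0$, positivity follows from \eqref{eq:zero}. This gives the first inequality, and the second is part of Theorem~\ref{th:main}.

Consider the means of $(a_i)_{i\in\mathcal I_0}$ under the three systems of weights $p_i$, $p_i/S_k(a_i)$ and $p_i/S(a_i)$. The successive ratios of these weights are
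\begin{equation*}
\frac1{S_k(a)}\qquad\text{and}\qquad
\frac{S_k(a)}{S(a)}=1+\frac1{S(a)}\sum_j\frac{v_j-v_j^{(k)}}{a+b_j},
\end{equation*}
and both decrease with $a$. By \eqref{eq:cheb}, each mean is at most the preceding one. The first mean is $\sum_ip_ia_i/(P+p_0)$, where $P+p_0\ge p_1+\dots+p_{t+1}$. The second is the fourth term of the statement. The third is $D_t$ divided by $\sum_{i\in\mathcal I_0}p_i/S(a_i)$. This divisor equals $\rho\le1$ if $p_0=0$, and $\rho+T(0)=1$ otherwise. So the third mean is at least $D_t$.
\end{proof}

The second result is an application of Ky Fan's maximum principle \cite{HJ}: the trace of $K$ on a $t$-dimensional subspace of $u^\perp$ is at most $\nu_1+\dots+\nu_t$.

\begin{lemma}\label{th:fan}
Let $K$ be a Gram matrix, $\mathcal L$ a set of $t\le n-1$ indices, and $\pi=\sum_{i\in\mathcal L}p_i$. Let $m=\sum_{l\notin\mathcal L}p_l\lambda_l/(1-\pi)$ if $\pi<1$, and let $m=\lambda_l$ for any $l\notin\mathcal L$ if $\pi=1$. Then
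\begin{equation*}
\sum_{i=1}^t\nu_i\ge\sum_{i\in\mathcal L}\lambda_i(1-p_i)+\pi m,
\end{equation*}
and this bound is at least as large as both bounds in \eqref{eq:Honeine}.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the span of the $\alpha_l$ with $l\notin\mathcal L$. Let $z$ be the normalized projection of $u$ on $\mathcal V$, or the chosen $\alpha_l$ if $\pi=1$, so that $z^\top Kz=m$. The space $\mathcal V\cap z^\perp$ lies in $u^\perp$ and has dimension $n-t-1$. The trace of $K$ on it is $\sum_{l\notin\mathcal L}\lambda_l-m$. Write $\beta=\sum_{i\in\mathcal L}p_i\lambda_i$, so that $n\|\mu\|^2=\beta+(1-\pi)m$. The trace of $K$ on $u^\perp$ is $\tr K-n\|\mu\|^2$. Its trace on the orthogonal complement of $\mathcal V\cap z^\perp$ in $u^\perp$ is therefore $\sum_{i\in\mathcal L}\lambda_i-\beta+\pi m$, which proves the bound. This exceeds the two bounds in \eqref{eq:Honeine} by $(1-\pi)\beta+\pi^2m\ge0$ and $\pi m\ge0$, respectively.
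\end{proof}

\section{Beyond conventional centering}

We now turn to projections that remove several directions, and to matrices that are not positive semidefinite.

\subsection{Group centering and covariates}\label{sec:groups}

Let $U$ be an $n$-by-$r$ matrix with orthonormal columns, and let $H=I-UU^\top$ have range $\mathcal H$. Passing from $K$ to $HKH$ centers each group separately when the columns of $U$ are normalized group indicators. It removes covariates by regression when the columns span those covariates. In this subsection, $\nu_1\ge\dots\ge\nu_{n-r}$ are the eigenvalues of $HKH$ on $\mathcal H$, and $D(\tau)$ is defined by \eqref{eq:D} with these eigenvalues.

Write $K-\tau I=A-B$, where $A,B\succeq0$ are the positive and negative parts. Let $\Pi$ be the orthogonal projection onto $\mathcal T=\operatorname{span}\{\alpha_i:\lambda_i>\tau\}$. Define
\begin{equation*}
\Phi(\tau)=\sum_{\lambda_i>\tau}\alpha_i^\top U\bigl(U^\top(a_iI+B)^{-1}U\bigr)^{-1}U^\top\alpha_i,
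\qquad \vartheta=\|(I-\Pi)U\|^2\le1.
\end{equation*}
For $U=u$, $\Phi$ reduces to \eqref{eq:Phi1}. The $i$-th term of $\Phi(\tau)$ is the minimum of $y^\top(a_iI+B)y$ subject to $U^\top y=U^\top\alpha_i$, and the minimizer lies in the range of $(a_iI+B)^{-1}U$. Substituting $y=\alpha_i-x$ and using $B\alpha_i=0$, we get
\begin{equation}\label{eq:varPhi}
\Phi(\tau)=\sum_{\lambda_i>\tau}\ \min_{x\in\mathcal H}\bigl(a_i\|\alpha_i-x\|^2+x^\top Bx\bigr).
\end{equation}
If the equally weighted case of \cite[Theorem 4.2]{CL} is applied to $A$ and $B+cUU^\top$, and $c\to\infty$, the result is $\Phi\le D\le2\Phi$. The following theorem, which we prove directly, makes the factor depend on the angle between the removed directions and $\mathcal T$. It is related in spirit to the weighted inequalities of \cite{CL}.

\begin{theorem}\label{th:groups}
For every real symmetric $K$, every $U$ and every $\tau$,
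\begin{equation*}
\Phi(\tau)\le D(\tau)\le(1+\vartheta)\,\Phi(\tau).
\end{equation*}
The upper bound is attained for every $r$ and every $\vartheta\in(0,1)$.
\end{theorem}

\begin{proof}
The sum $\sum_i(\nu_i-\tau)_+$ is the maximum of $\tr((K-\tau I)E)$ over $0\preceq E\preceq H$. Hence
\begin{equation}\label{eq:varD}
D(\tau)=\min_{0\preceq E\preceq H}\ \bigl\{\tr(A(I-E))+\tr(BE)\bigr\}.
\end{equation}
For any such $E$, take $x=E\alpha_i$ in \eqref{eq:varPhi}. This gives $\Phi(\tau)\le\tr(A(I-E)^2)+\tr(BE\Pi E)$. Since $(I-E)^2\preceq I-E$ and $E\Pi E\preceq E$, the lower bound follows.

For the upper bound, fix $q\in(0,1]$ with $q\ge\vartheta$. Let $\mathcal F=\mathcal T\cap\mathcal H$. Its orthogonal complement $\mathcal G$ in $\mathcal T$ is the range of $\Pi U$. The matrix $C=U^\top\Pi U$ satisfies $C\succeq(1-q)I$. For $y=\Pi Uz$, it follows that
$\|U^\top y\|^2=z^\top C^2z\ge(1-q)z^\top Cz=(1-q)\|y\|^2$. Therefore
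\begin{equation}\label{eq:angle}
\|Hy\|\le\sqrt q\,\|y\|\qquad\text{for all } y\in\mathcal G.
\end{equation}

Let $x_i$ be the minimizers in \eqref{eq:varPhi}, and define the linear map $W:\mathcal T\to\mathcal H$ by $W\alpha_i=x_i$. Both $B$ and $U^\top$ vanish on $\mathcal F$, so the range of $(a_iI+B)^{-1}U$ is orthogonal to $\mathcal F$. Hence $\alpha_i-x_i\perp\mathcal F$. For $\xi=\xi_{\mathcal F}+\xi_{\mathcal G}\in\mathcal T$, we can thus write
\begin{equation*}
W\xi=\xi_{\mathcal F}+Z\xi,\qquad Z\xi\in\mathcal H\cap\mathcal F^\perp.
\end{equation*}
Abbreviate $f=\|\xi_{\mathcal F}\|$, $g=\|\xi_{\mathcal G}\|$, $s=\|Z\xi\|$ and $d=\xi_{\mathcal G}^\top Z\xi$. By \eqref{eq:angle}, $d\le\sqrt q\,gs$. Define $L:\mathcal T\to\mathcal H$ and a symmetric operator $M$ on $\mathcal T$ by
\begin{equation*}
L\xi=\xi_{\mathcal F}+qZ\xi,\qquad
\xi^\top M\xi=f^2+qg^2-2d+(1+q)s^2.
\end{equation*}
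Then $\xi^\top M\xi\ge f^2+qs^2+(\sqrt q\,g-s)^2$. This expression is at least $f^2+q^2s^2=\|L\xi\|^2$. Minimizing over $s$ shows that it is also at least $f^2+q^2g^2/(1+q)$. Consequently, on $\mathcal T$,
\begin{equation*}
M\succeq L^\top L,\qquad M\succeq\frac{q^2}{1+q}\,I.
\end{equation*}

Take $E=LM^{-1}L^\top$. By the first inequality, and because $L$ maps into $\mathcal H$, we have $0\preceq E\preceq H$. By the second, and because $B^{1/2}L=qB^{1/2}W$,
\begin{equation*}
\tr(BE)\le(1+q)\tr(BWW^\top)=(1+q)\sum_{\lambda_i>\tau}x_i^\top Bx_i.
\end{equation*}
Finally, for $\xi\in\mathcal T$, expanding $\|M^{-1/2}L^\top\xi-M^{1/2}\xi\|^2\ge0$ gives $\xi^\top E\xi\ge2\xi^\top L\xi-\xi^\top M\xi$. Since $\xi^\top L\xi=f^2+qd$, we obtain
\begin{equation*}
\xi^\top(I-E)\xi\le(1+q)(g^2-2d+s^2)=(1+q)\|\xi-W\xi\|^2.
\end{equation*}
Apply this to $\xi=\alpha_i$, multiply by $a_i$, and sum. By \eqref{eq:varPhi} and \eqref{eq:varD}, $D(\tau)\le(1+q)\Phi(\tau)$. Now take $q=\vartheta$, or let $q\to0$ if $\vartheta=0$.

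For equality, take $r$ groups of three samples, with $K$ the direct sum of $r$ copies of the matrix in Step~4 of the proof of Theorem~\ref{th:main}. At $\tau=\theta$, we have $\vartheta=\theta$, $D=r(1-\theta)$ and $\Phi=r(1-\theta)/(1+\theta)$.
\end{proof}

Two-sided bounds on the partial sums follow by inserting this theorem into the identity
$\sum_{i=1}^t\nu_i=\min_\tau\{t\tau+\sum_{i=1}^n(\lambda_i-\tau)_+-D(\tau)\}$, valid for $1\le t\le n-r$.

\subsection{Multidimensional scaling}

Classical multidimensional scaling centers the matrix $\Delta$ with entries $-\frac12\|x_i-x_j\|^2$, where $x_1,\dots,x_n$ are the samples. This matrix has zero trace, so it is indefinite unless it vanishes. Theorem~\ref{th:main} does not require positivity, and applies with $K=\Delta$. The centered matrix is a Gram matrix, and $\nu_1+\dots+\nu_t$ is the total sum of squares of the $t$-dimensional embedding. Inequality \eqref{eq:main} therefore encloses this quantity in terms of the eigenpairs of $\Delta$.

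\section{Illustrative examples}\label{sec:examples}

The first example shows that \eqref{eq:Honeine} and \eqref{eq:SY} carry no guarantee of relative accuracy. Let $n=4$ and $t=1$, with
\begin{equation*}
\lambda=(1+\delta^2,\ 1,\ 1-\delta,\ 0),\qquad
p=\Bigl(\delta^3,\ 0,\ \tfrac{1-\delta^3}2,\ \tfrac{1-\delta^3}2\Bigr),
\end{equation*}
and let $\delta\to0$. Formula \eqref{eq:Phi1} gives $\Phi_1(\lambda_2)\sim2\delta^4$, so $D_1$ is of order $\delta^4$. The best choice in \eqref{eq:Honeine} is $\mathcal L=\{1\}$, and the resulting upper bounds on $D_1$ are asymptotic to $\frac32\delta^3$ and $\delta^3$. The bounds \eqref{eq:SY} read $\delta^5\le D_1\le\delta^2$. Each of these four bounds misses $D_1$ by a factor of order at least $1/\delta$.

The second example has no extreme scales. Let $\lambda=(2,1,0)$ and $p=(\frac13,\frac13,\frac13)$, so that $\nu_1=1+1/\sqrt3=1.5773\ldots$ At $\tau=1$, recursion \eqref{eq:iter} gives $v^{(1)}=\frac13$, $\Phi_1=\frac25$, $v^{(2)}=\frac5{12}$ and $\Phi_2=\frac8{19}$. The resulting bounds on $\nu_1$ are as follows.

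\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Result & Lower bound & Upper bound\\
\hline
Interlacing & $1$ & $2$\\
Honeine, the better bound in \eqref{eq:Honeine} & $4/3\approx1.333$ & none\\
Sendov and Yuan \eqref{eq:SY} & $3/2=1.5$ & $5/3\approx1.667$\\
Theorem~\ref{th:SY}, $k=1$ & $14/9\approx1.556$ & $8/5=1.6$\\
Theorem~\ref{th:SY}, $k=2$ & $52/33\approx1.576$ & $30/19\approx1.579$\\
\hline
\end{tabular}
\end{center}

\section{Final remarks}

We have shown that explicit rational expressions in the non-centered eigenvalues and weights determine the centering loss within the sharp factor $1+\theta/k$. This holds for every kernel, every sample size and every number of components, with no assumption on spectral gaps.

The results have two limitations. The quantities $\Phi_k$ involve the whole spectrum of $K$, whereas \eqref{eq:SY} needs only $t+1$ eigenpairs. Also, when several directions are removed, we have proved only the first level of the sequence, because Lemma~\ref{th:factor} rests on a scalar factorization. We leave open whether an analogous sequence achieves the factor $1+\vartheta/k$ in that setting.

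\end{document}
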